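\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathcal F}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Dc}{\mathcal D}
\newcommand{\rd}{\mathrm d}
\DeclareMathOperator{\var}{Var}

\title{Existence of Equilibrium Portfolios for General\\ Smooth Ambiguity Aversion under Position Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that time-consistent equilibrium portfolios exist for an investor with smooth ambiguity aversion who learns an unknown drift from prices and whose positions lie in a compact set. The utility function and the strictly concave ambiguity function are subject only to monotonicity, smoothness and growth conditions. The number of stocks and the horizon are arbitrary. The prior must satisfy a Gaussian tail bound, which holds for all priors with bounded support. The equilibrium is a closed-loop Markov strategy in the weak formulation and may be randomized. For each constant deviation, the spike variation inequality holds at almost every state, and it holds in logarithmic mean at every state. No randomization is needed if the constraint is a volatility cap and some traded risk is known to carry no premium. The proof rests on a H\"older estimate that is uniform over all measurable feedbacks and on an energy inequality produced by ambiguity aversion.
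\end{abstract}

\section{Introduction}

Expected returns are the least well known input of portfolio theory. \citet{Ge86} and \citet{La95} extended the model of \citet{Me71} to a Bayesian investor who learns them from prices. The smooth ambiguity model of \citet{KMM05} lets her treat this uncertainty differently from market risk. If $Z$ is the unknown parameter and $\F^S_t$ is the information in prices, her objective at time $t$ is
\begin{equation}\label{obj}
\E\Big[\phi\big(\E[U(X_T)\mid\F^S_t,Z]\big)\,\Big|\,\F^S_t\Big].
\end{equation}
Concavity of $\phi$ expresses ambiguity aversion.

The objective \eqref{obj} is time-inconsistent, so \citet{GLX23} study it as a game among the investor's successive selves. For general $U$, $\phi$ and prior, they show that a classical solution of an extended HJB system, with suitable integrability, gives an equilibrium. They solve the system when $U$ is exponential, $\phi$ is a power and the prior is Gaussian. Wealth then factors out and the system reduces to ODEs. This leaves open whether the game has an equilibrium once such scaling is absent.

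Three features make the question hard. The control enters the volatility, so the equilibrium feedback depends on second derivatives of the unknown functions. The pair (wealth, prices) has one more coordinate than there are sources of noise, so the system is degenerate at every point. Finally, $\phi$ couples the equations for all values of $Z$ nonlinearly. We answer the question for ambiguity averse investors with position limits. Our results are the following.

\begin{itemize}
\item An equilibrium exists on every horizon and for any number of stocks (Theorem \ref{thm:main}). We assume a compact set of positions, $\phi''<0$, regularity and growth conditions on $(U,\phi)$, and the tail bound \eqref{tail} on the prior. Neither homotheticity nor concavity of $U$ is needed. The equilibrium is a Feller Markov strategy, possibly randomized, and is a limit of discrete-time consistent plans.

\item We give a verification theorem for value functions that are only H\"older continuous (Theorem \ref{thm:ver}). It replaces the HJB inequality by an energy inequality, which survives limits because $\phi$ is concave. The Gaussian Poincar\'e inequality turns this into a bound on the gain from a constant deviation at \emph{every} state.

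\item Although the dynamics are degenerate, all Borel feedbacks with values in a compact set obey one H\"older estimate, up to an error that vanishes with the time step (Proposition \ref{prop:holder}). The estimate uses a small perturbation of wealth, which disappears in the limit.

\item The equilibrium can be taken pure if the constraint is a volatility cap and some traded risk is known to be unpriced. Its value is always at least that of a Bayesian investor with utility $\phi\circ U$ and the same constraint (Section \ref{sec:prop}).
\end{itemize}

Our notion of equilibrium is weaker than that of \citet{GLX23}. We allow randomization and weak solutions, and we test against constant deviations. The usual upper limit is shown to be nonpositive at almost every state; at the remaining states we control its logarithmic mean. Wherever the value functions are smooth, with exponential bounds in the parameter, the constrained HJB system holds classically (Proposition \ref{prop:smooth}). We do not treat unconstrained positions, ambiguity seeking or uniqueness.

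The equilibria for \eqref{obj} that we know from the literature are all homothetic and Gaussian. Besides \citet{GLX23}, see \citet{BMS21} for deterministic strategies and \citet{GGX26} for open-loop equilibria under CRRA utilities. \citet{BM24} and \citet{BCMZ26} work with dual or robust representations of the criterion instead of the game. For general time-inconsistent control, \citet{BKM17} give a verification theorem. Existence was proved by \citet{Yo12} and \citet{WYZZ26} for uncontrolled volatility, and by \citet{LP23} locally in time. \citet{LMW26a} obtain global existence with controlled, uniformly elliptic volatility. The closest existence result is that of \citet{LMW26b}, who also use compact control sets and randomized feedbacks. They show that a degenerate problem may have no continuous equilibrium, and construct one when degeneracy is confined to a set where the state does not move. The costs in these two papers are linear in the expectation, and their ellipticity conditions fail here at every point.

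Several of our tools have well-known sources. Backward induction among selves goes back to \citet{St55}, and relaxed martingale problems are developed in \citet{ENJ87}. The use of non-crossing for one-dimensional diffusions follows \citet{Ho98} and \citet{Lo09}. We adapt it to a wealth process driven by a multidimensional factor, and combine it with a dyadic argument of Campanato type. Keeping an energy inequality in a weak limit is Leray's device from fluid mechanics.

Section \ref{sec:form} sets up the model. Section \ref{sec:ver} gives the verification theorem, and Section \ref{sec:ex} constructs the equilibrium. Section \ref{sec:prop} derives its properties. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{Financial Market}

Fix $T>0$. There is a bond with interest rate $r$, and there are $d$ stocks with
\[
\rd S_t=\mathrm{diag}(S_t)\big[(r\mathbf 1+\sigma Z)\,\rd t+\sigma\,\rd W_t\big].
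\]
Here $\sigma$ is an invertible matrix and $W$ is a $d$-dimensional Brownian motion. The market price of risk $Z$ is unobserved and independent of $W$. Its prior $F$ satisfies
\begin{equation}\label{tail}
\int e^{7T|z|^2}F(\rd z)<\infty .
\end{equation}
This holds for every prior with bounded support, and for Gaussian priors with covariance below $(14T)^{-1}I$. See Remark \ref{rem:gauss} for other Gaussian priors.

Observing prices is equivalent to observing $Y_t=Zt+W_t$. The posterior of $Z$ at time $t$ is $\mu_{t,Y_t}$, where
\[
\mu_{t,y}(\rd z)=\frac{e^{z\cdot y-|z|^2t/2}}{\Lambda(t,y)}F(\rd z),\qquad
\Lambda(t,y)=\int e^{z\cdot y-|z|^2t/2}F(\rd z).
\]

\subsection{Trading Strategies}

The investor chooses an exposure $a_t$ in a nonempty compact set $A\subset\R^d$. Her state evolves as
\begin{equation}\label{dX}
\rd X_t=a_t\cdot\rd Y_t-\tfrac{\kappa}{2}|a_t|^2\,\rd t,\qquad \kappa\in\{0,1\}.
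\end{equation}
For $\kappa=0$, $X_t$ is wealth compounded to time $T$, and $a_t$ is $\sigma^\top$ times the vector of compounded dollar holdings. For $\kappa=1$, $X_t$ is the logarithm of compounded wealth, and $a_t$ is $\sigma^\top$ times the vector of portfolio weights. The second case includes the ban on short sales and borrowing.

A lottery over $A$ affects the dynamics through its mean $b$ and its second moment $c$. These range over
\[
\Kc=\mathrm{conv}\{(a,|a|^2):a\in A\}.
\]
Given $Z=z$, the generator of $(X,Y)$ is
\[
\Ac^{z,b,c}f=z\cdot\nabla_yf+\big(b\cdot z-\tfrac\kappa2c\big)f_x+\tfrac12\Delta_yf+b\cdot\nabla_yf_x+\tfrac c2f_{xx}.
\]
We write $\Ac^{z,a}$ when $(b,c)=(a,|a|^2)$.

\begin{definition}[Markov Strategy]
A Markov strategy consists of a Borel map $\pi=(b,c):[0,T]\times\R^{1+d}\to\Kc$ and a Markov family $\{\mathbb Q_{t,x,y}\}$ of laws of continuous processes $(X,Y)$, each solving the martingale problem for $\Ac^{0,\pi}$ from $(t,x,y)$. It is pure if $c=|b|^2$. It is Feller if $\mathbb Q_{t,x,y}$ is weakly continuous in $(t,x,y)$.
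\end{definition}

For a pure strategy, $b$ takes values in $A$ and \eqref{dX} holds with $a_t=b(t,X_t,Y_t)$. The laws $\mathbb Q_{t,x,y}$ are risk neutral. The law given $Z=z$ is $\mathbb P^z_{t,x,y}$, with density
\[
\mathcal E^z=\exp\{z\cdot(Y_T-y)-|z|^2(T-t)/2\}.
\]
By Girsanov's theorem it solves the martingale problem for $\Ac^{z,\pi}$.

\subsection{Preferences and Equilibrium Strategies}

We write utility as a function of $X_T$. For $\kappa=1$, the utility of wealth $w$ is therefore $U(\log w)$. The bound \eqref{tail} and the following assumption are in force throughout.

\begin{assumption}\label{ass}
$U\in C^1(\R)$ with $U'>0$, and $\phi\in C^2(U(\R))$ with $\phi'>0>\phi''$. The functions $\log U'$ and $\log(-\phi''\circ U)$ are Lipschitz on $\R$.
\end{assumption}

If $U\in C^2$ and $\phi\in C^3$, the Lipschitz conditions restrict only the behavior at infinity. Examples are the ambiguity averse exponential--power and CRRA--CRRA pairs. One may also take for $U$ a finite sum of exponential utilities, and for $\phi$ a finite sum of powers $-(-u)^\alpha$ with $\alpha>1$.

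For a Markov strategy, the expected utility given $Z=z$ and the value of \eqref{obj} are
\[
g^z(t,x,y)=\E^z_{t,x,y}[U(X_T)],\qquad J(t,x,y)=\int\phi\big(g^z(t,x,y)\big)\,\mu_{t,y}(\rd z).
\]
Fix a state $(t,x,y)$ with $t<T$, and $a\in A$. Along the constant exposure $a$, the function $g^z$ becomes
\begin{equation}\label{u}
u^z(s,w)=g^z\big(t+s,\ x+a\cdot(zs+w)-\tfrac\kappa2|a|^2s,\ y+zs+w\big).
\end{equation}
Suppose the investor holds $a$ on $[t,t+h)$ and then returns to the strategy. Her objective changes by
\[
G(h)=\int\phi\big(\E[u^z(h,W_h)]\big)\,\mu_{t,y}(\rd z)-J(t,x,y).
\]

\begin{definition}[Equilibrium Strategy]\label{def:eq}
A Markov strategy is an equilibrium if, for every $a\in A$,
\begin{align}
&\limsup_{h\to0^+}\frac{G(h)}h\le0&&\text{for Lebesgue-almost every }(t,x,y),\label{E1}\\
&\limsup_{\varepsilon\to0^+}\frac1{\log(1/\varepsilon)}\int_\varepsilon^{T-t}\frac{G(h)}h\,\frac{\rd h}h\le0&&\text{for every }(t,x,y)\text{ with }t<T.\label{E2}
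\end{align}
\end{definition}

Condition \eqref{E1} is the usual spike variation inequality; see \citet{HJ21} for its variants. It is not enough alone, because a degenerate process may live on a null set. Condition \eqref{E2} has no exceptional states. It gives $\liminf_{h\to0^+}G(h)/h\le0$ everywhere, and the usual inequality wherever $G(h)/h$ has a limit.

\paragraph{Notation.} The letter $C$ denotes constants that may change from line to line. They do not depend on the state, on $z$, or on the time step introduced later. We write $K$ for any function of the form $\exp\{C(1+|x|+|z|)\}$, and set $L=e^{3T|z|^2/2}$. By \eqref{tail},
\begin{equation}\label{KL}
\int KL^4\,\mu_{t,y}(\rd z)<\infty .
\end{equation}

\section{Verification Theorem}\label{sec:ver}

In our notation, the system of \citet[Section 3]{GLX23} with positions in $A$ is
\begin{equation}\label{hjb}
\max_{a\in A}\int\phi'(g^z)\,(\partial_t+\Ac^{z,a})g^z\,\mu_{t,y}(\rd z)=0,\qquad(\partial_t+\Ac^{z,\pi})g^z=0,
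\end{equation}
with $g^z(T,x,y)=U(x)$. We have no bound on the second derivatives in \eqref{hjb}. For smooth $g^z$, however, It\^o's formula and Bayes' rule turn the first relation into
\begin{equation}\label{energy}
\int\E\big[\phi(u^z(h,W_h))\big]\mu_{t,y}(\rd z)+\int_0^he(s)\,\rd s\le J(t,x,y),\qquad0<h\le T-t,
\end{equation}
where
\[
e(s)=\frac12\int\E\Big[\big(-\phi''(u^z)\,|\nabla_wu^z|^2\big)(s,W_s)\Big]\mu_{t,y}(\rd z).
\]
We call \eqref{energy} the \emph{energy inequality}. It contains only first derivatives. Ambiguity aversion makes $e$ nonnegative, so a loss of energy in a limit preserves the inequality.

\begin{theorem}[Verification Theorem]\label{thm:ver}
Consider a Markov strategy whose functions $g^z$ are continuous and satisfy the following conditions.
\begin{description}
\item[(a)] For all $z,t,y,y'$ and $|x-x'|\le1$,
\[
|g^z(t,x,y)-g^z(t,x',y')|\le KL\,(|x-x'|+|y-y'|)^{3/4}.
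\]
\item[(b)] For every state and every $a\in A$, we have $u^z(s,\cdot)\in W^{1,2}_{\rm loc}(\R^d)$ for $F\otimes\rd s$-almost every $(z,s)$, and \eqref{energy} holds.
\end{description}
Then the strategy is an equilibrium. Moreover, at every state with $t<T$,
\begin{equation}\label{dini}
\sup_{a\in A}\ \sup_{0<\varepsilon<T-t}\ \int_\varepsilon^{T-t}\frac{G(h)}{h^2}\,\rd h<\infty .
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:ver}.\end{proof}

The mechanism is as follows. In $G(h)$ the expectation is inside $\phi$, whereas in \eqref{energy} it is outside. The difference is a Jensen gap. By the Poincar\'e inequality this gap is at most $he(h)$, up to higher order terms. Hence $G(h)/h^2$ is essentially bounded by
\[
\frac{he(h)-\int_0^he}{h^2}=\frac{\rd}{\rd h}\Big(\frac1h\int_0^he\Big),
\]
the derivative of a nonnegative function. The argument needs the sharp Poincar\'e constant.

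\section{Existence of Equilibrium Strategies}\label{sec:ex}

\subsection{The Discrete Game}

For $n\ge1$, put
\[
\tau=T/n,\quad t_k=k\tau,\quad\rho=n^{-2/5},\quad p=n^{-3/10},\quad\theta_n=\rho/p=n^{-1/10}.
\]
Let $N_0,N_1,\dots$ be independent of each other and of $W$. Each $N_k$ is uniform on $[-\rho,\rho)$ with probability $p$, and is zero otherwise. Given $Z=z$ and Borel feedbacks $a_k:\R^{1+d}\to A$, consider the chain
\begin{equation}\label{chain}
\begin{split}
Y_{k+1}&=Y_k+z\tau+W_{t_{k+1}}-W_{t_k},\\
X_{k+1}&=X_k+a_k\cdot(Y_{k+1}-Y_k)-\tfrac\kappa2|a_k|^2\tau+N_k,\qquad a_k=a_k(X_k,Y_k).
\end{split}
\end{equation}
Since $p\rho^2=o(\tau)$, the accumulated perturbation vanishes as $n\to\infty$. Let $\mathsf T^{z,a}$ be the one-step transition operator for the action $a$.

Choose finite sets $A_1\subset A_2\subset\cdots\subset A$ with dense union, and order each of them. Starting from $g^z_n=U$, define backward in $k$
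\begin{equation}\label{back}
\begin{split}
a_k(x,y)&=\text{the first maximizer over }a\in A_n\text{ of }\int\phi\big(\mathsf T^{z,a}g^z_{k+1}(x,y)\big)\mu_{t_k,y}(\rd z),\\
g^z_k(x,y)&=\mathsf T^{z,a_k(x,y)}g^z_{k+1}(x,y).
\end{split}
\end{equation}
The integrals are finite by Appendix \ref{app:growth}. These feedbacks form a subgame perfect equilibrium of the discrete game. In general neither $a_k$ nor $g^z_k$ is continuous.

\subsection{Regularity and Compactness}

The next two results hold for arbitrary feedbacks.

\begin{proposition}\label{prop:holder}
Let $f\in C^1(\R^{1+d})$ satisfy $|f|+|\nabla f|\le e^{\lambda|x|}$, where $\lambda\ge0$. Fix $l\le n$, and set $f_k(x,y)=\E^z[f(X_l,Y_l)\mid X_k=x,Y_k=y]$ for the chain \eqref{chain}. Then, for $k\le j\le l$ and $|x-x'|\le1$,
\[
|f_k(x,y)-f_j(x',y')|\le KL\big((t_j-t_k)^{1/2}+|x-x'|+|y-y'|+\theta_n\big)^{3/4}.
\]
The constant in $K$ depends only on $\lambda$, $T$, $d$ and $A$.
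\end{proposition}
\begin{proof}See Appendix \ref{app:holder}.\end{proof}

To see why, take two investors who follow the same feedback and observe the same prices. Under the risk neutral law their wealth difference is a martingale. Its expected absolute value can grow only when their wealths cross. The perturbation gives them a chance of order $p$ to merge at each crossing. So the expected number of crossings is $O(1/p)$, and each costs $O(\rho)$.

\begin{proposition}\label{prop:limit}
Let feedbacks be given for each $n$. There are a Feller Markov strategy and a subsequence with the following property. Whenever $(t_{k_n},x_n,y_n)\to(t,x,y)$, the linearly interpolated chain with $z=0$ started at $(t_{k_n},x_n,y_n)$ converges in law to $\mathbb Q_{t,x,y}$. For every $z$, the corresponding expected utilities converge to $g^z(t,x,y)$. The functions $g^z$ are continuous and satisfy condition (a) of Theorem \ref{thm:ver}.
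\end{proposition}
\begin{proof}See Appendix \ref{app:limit}.\end{proof}

\subsection{Equilibrium Solution}

\begin{proposition}\label{prop:energy}
If the feedbacks are given by \eqref{back}, the strategy of Proposition \ref{prop:limit} satisfies condition (b) of Theorem \ref{thm:ver}.
\end{proposition}
\begin{proof}See Appendix \ref{app:energy}.\end{proof}

\begin{theorem}[Existence Theorem]\label{thm:main}
Let $T>0$, $d\ge1$ and $\kappa\in\{0,1\}$, and let $A\subset\R^d$ be nonempty and compact. Suppose that \eqref{tail} and Assumption \ref{ass} hold. Then there is a Feller Markov strategy $\pi^*$ which is an equilibrium in the sense of Definition \ref{def:eq} and satisfies \eqref{dini}. It is the limit of a subsequence of the discrete equilibria \eqref{back}.
\end{theorem}
\begin{proof}Combine Propositions \ref{prop:limit} and \ref{prop:energy} with Theorem \ref{thm:ver}.\end{proof}

\begin{remark}\label{rem:gauss}\rm
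Propositions \ref{prop:holder}--\ref{prop:energy} need only that $F$ has all exponential moments. Suppose that $U<0$ and $\phi(u)=-(-u)^\alpha/\alpha$ with $1<\alpha\le2$. The inequality of \citet{Be89} states that
\[
\|f\|_2^2-\|f\|_q^2\le(2-q)h\|\nabla f\|_2^2,\qquad1\le q\le2,
\]
for the law of $W_h$. With $f=(-u^z(h,\cdot))^{\alpha/2}$ and $q=2/\alpha$, it bounds the Jensen gap by $he(h)$ with no error term. Step 2 of Appendix \ref{app:ver} then gives \eqref{E2} and \eqref{dini} for every Gaussian prior. We do not claim \eqref{E1} without \eqref{tail}.
\end{remark}

\section{Properties of the Equilibrium}\label{sec:prop}

Where the value functions are smooth, $\pi^*$ is described by the classical system.

\begin{proposition}\label{prop:smooth}
Suppose that, on a neighborhood of a state with $t<T$, all the functions $g^z$ of $\pi^*$ are $C^{1,2,2}$ with derivatives bounded by $e^{C(1+|z|)}$. Then the first relation in \eqref{hjb} holds at this state, and some $(b,c)\in\Kc$ satisfies the second for all $z$. Suppose in addition that $A$ is convex and that the denominator below is negative. Then $\pi^*=(a^*,|a^*|^2)$ at this state, where
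\[
a^*=\mathrm{Proj}_A\left(-\frac{\int\phi'(g^z)\,(zg^z_x+\nabla_yg^z_x)\,\mu_{t,y}(\rd z)}{\int\phi'(g^z)\,(g^z_{xx}-\kappa g^z_x)\,\mu_{t,y}(\rd z)}\right).
\]
\end{proposition}

For $d=1$ and $\kappa=0$, the projected quantity is the sum of the myopic demand and the two hedging demands of \citet{GLX23}.

Randomization adds variance to wealth without adding a premium. If the market offers a risk with zero premium, a position in that risk does the same.

\begin{proposition}\label{prop:pure}
In Theorem \ref{thm:main}, let $A=\{a:|a|\le R\}$ and let $F$ be concentrated on a proper linear subspace of $\R^d$. Then there is a pure Markov equilibrium with the same value $J$ as $\pi^*$.
\end{proposition}

Finally, the function $V=\phi\circ U$ limits what the investor can lose by being unable to commit.

\begin{proposition}\label{prop:bound}
The value of $\pi^*$ satisfies
\[
J(t,x,y)\ge\sup\E[V(X_T)\mid X_t=x,Y_t=y],
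\]
where the supremum is over all $A$-valued exposures that are progressively measurable for the price filtration. In particular, if $0\in A$, every self weakly prefers the equilibrium to holding only the bond.
\end{proposition}

The three propositions are proved in Appendix \ref{app:prop}.

\appendix

\section{Growth Estimates}\label{app:growth}

Consider a Markov strategy or a chain \eqref{chain} started from $x$ at time $t$. Given $Z=z$, the process $X$ is a martingale plus a drift of rate at most $C(1+|z|)$. The martingale has bounded volatility, apart from the perturbations. These satisfy $\E e^{\lambda N_k}\le1+Cp\rho^2\le1+C\tau$. By Doob's inequality, for each $\lambda>0$,
\begin{equation}\label{mom}
\E^z\exp\{\lambda\sup|X-x|\}\le e^{C(1+|z|)},\qquad\|X_{t+s}-x\|_{m}\le C(\sqrt s+|z|s).
\end{equation}
The second bound holds for every $m<\infty$ for a Markov strategy, and for $m=2$ for a chain.

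Let $f'>0$ and let $\log f'$ be $\lambda$-Lipschitz. Then $w\mapsto f(\lambda^{-1}\log w)$ is concave and $w\mapsto f(-\lambda^{-1}\log w)$ is convex. Jensen's inequality gives
\begin{equation}\label{ce}
|f^{-1}(\E f(\xi))-x|\le\lambda^{-1}\log\E e^{\lambda|\xi-x|}.
\end{equation}
Taking $f=U$, we obtain
\begin{equation}\label{ceU}
|U^{-1}(g^z(t,x,y))-x|\le C(1+|z|).
\end{equation}
The same holds for $g^z_k$ and $\mathsf T^{z,a}g^z_{k+1}$, which are expected utilities of chains.

Let $\psi$ be a primitive of $\sqrt{-\phi''}$. By Assumption \ref{ass}, $\log(\psi\circ U)'$ is Lipschitz. Moreover, the functions
\[
U,\quad(U')^{\pm1},\quad\phi\circ U,\quad\phi'\circ U,\quad(\phi''\circ U)^{\pm1},\quad\psi\circ U
\]
are $O(e^{C|x|})$, and so is the Lipschitz constant of $\psi'$ on $U([-|x|,|x|])$. We use these facts with \eqref{mom} and \eqref{ceU} for all integrability statements below.

We also use the Taylor remainder
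\[
D(u,u_0)=\phi(u_0)+\phi'(u_0)(u-u_0)-\phi(u)\ge0 .
\]
By concavity, $\phi(\E\xi)-\E\phi(\xi)\le\E D(\xi,u_0)$ for every $u_0$, with equality at $u_0=\E\xi$.

\section{Proof of Theorem \ref{thm:ver}}\label{app:ver}

For a state $(t,x,y)$ and $a\in A$, put $\mu=\mu_{t,y}$ and
\[
v^z=\psi(g^z),\qquad\eta^z_s=\psi(u^z(s,W_s)),\qquad\Vc(s)=\frac12\int\var(\eta^z_s)\,\mu(\rd z).
\]
Constants $C'$ may depend on the state and on $F$, but not on $a$ or $h$. By (a) and Appendix \ref{app:growth}, both $f=g^z$ and $f=v^z$ satisfy, for all arguments,
\begin{equation}\label{hol}
|f(t,x,y)-f(t,x',y')|\le KLe^{C|x-x'|}(|x-x'|+|y-y'|)^{3/4}.
\end{equation}

\paragraph{Step 1.} We show that
\begin{equation}\label{key}
\Vc(s)\le s\,e(s)\ \text{ for a.e. }s,\qquad G(h)\le\Vc(h)-\int_0^he(s)\,\rd s+C'h^{9/8}\ \text{ for all }h.
\end{equation}
The first claim is the Gaussian Poincar\'e inequality $\var f(W_s)\le s\E|\nabla f(W_s)|^2$, applied to $f=\psi(u^z(s,\cdot))$.

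For the second, write $\xi=u^z(h,W_h)$ and $\eta=\psi(\xi)$. Comparing $\eta$ with $\psi(u^z(h,0))$ by \eqref{hol} gives
\[
\|\eta-\E\eta\|_m\le KLh^{3/8}\quad\text{for each }m<\infty.
\]
Let $u_0=\psi^{-1}(\E\eta)$. By \eqref{ceU}, and by \eqref{ce} for $\psi\circ U$, both $U^{-1}(\xi)$ and $U^{-1}(u_0)$ lie within $C(1+|z|+|W_h|)$ of $x$. There are points $u_1,u_2$ between $\xi$ and $u_0$ with
\[
2D(\xi,u_0)=-\phi''(u_1)(\xi-u_0)^2,\qquad(\eta-\E\eta)^2=-\phi''(u_2)(\xi-u_0)^2 .
\]
By Assumption \ref{ass},
\[
\phi''(u_1)/\phi''(u_2)\le e^{C|U^{-1}(\xi)-U^{-1}(u_0)|}\le1+Ke^{C|W_h|}|\eta-\E\eta| .
\]
Hence
\[
\phi(\E\xi)-\E\phi(\xi)\le\E D(\xi,u_0)\le\tfrac12\var\eta+KL^3h^{9/8}.
\]
Integrate against $\mu$ using \eqref{KL}, and add \eqref{energy}. This proves \eqref{key}.

\paragraph{Step 2.} Let $\bar e(h)=h^{-1}\int_0^he\ge0$. By \eqref{key}, $G(h)/h^2\le\bar e'(h)+C'h^{-7/8}$ for a.e. $h$. Therefore
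\[
\int_\varepsilon^{T-t}\frac{G(h)}{h^2}\,\rd h\le\bar e(T-t)+8C'T^{1/8}.
\]
By \eqref{energy}, $\bar e(T-t)$ is bounded uniformly in $a$. This proves \eqref{dini}, and \eqref{E2} follows.

\paragraph{Step 3.} We now select the states at which \eqref{E1} will be proved. If $A$ is a singleton, then $G=0$. Otherwise fix $a\in A$ and choose $a'\in A\setminus\{a\}$.

Let $\Dc^av^z=(\nabla_y+a\partial_x)v^z$. Each component is understood as a classical directional derivative, and is set to zero where it does not exist. Put
\[
q(t,x,y)=\frac12\int|\Dc^av^z(t,x,y)|^2\mu_{t,y}(\rd z).
\]
For $f\ge0$, define
\[
P_sf(t,x,y)=\Lambda(t,y)^{-1}\,\E\big[(\Lambda f)(t+s,\,x+a\cdot W_s-\tfrac\kappa2|a|^2s,\,y+W_s)\big].
\]
Suppose $f=\int f^z\rd\mu_{t,y}$. By Bayes' rule, $P_sf$ is the $\mu$-average of the expectations of $f^z$ along the path in \eqref{u}. The classical and weak derivatives of a continuous Sobolev function agree almost everywhere. Hence $e(s)=P_sq(t,x,y)$ for a.e. $s$.

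On each hyperplane $\{x=\ell+a\cdot y-\frac\kappa2|a|^2t\}$, the operator $P_s$ is the space-time heat semigroup conjugated by $\Lambda$. If $\int_0^TP_sf(0,\ell,0)\,\rd s<\infty$ for a.e. $\ell$, then
\begin{equation}\label{leb}
\frac1h\int_0^hP_sf\,\rd s\longrightarrow f<\infty\quad\text{at almost every state}.
\end{equation}
Indeed, for the part $|W_s|\le1$ this is the Lebesgue differentiation theorem for parabolic cylinders, applied on each hyperplane. The remaining part tends to zero, because the density $\gamma_s$ of $W_s$ satisfies $\gamma_s(w)\le C'e^{-1/(4s)}\gamma_{t+s}(y+w)$ for $t>0$, $|w|>1$ and small $s$.

By \eqref{energy} at $(0,\ell,0)$, we have $\int_0^TP_sq(0,\ell,0)\,\rd s\le Ce^{C|\ell|}$. So \eqref{leb} applies to $q$, and $q$ is locally integrable on $(0,T)\times\R^{1+d}$. By Fubini's theorem, $\Dc^av^z$ is also the distributional derivative for $F$-almost every $z$. The same holds for $a'$. Since $(a-a')\partial_x=\Dc^a-\Dc^{a'}$, the weak derivative $v^z_x$ exists and $\int|v^z_x|^2\rd\mu_{t,y}$ is locally integrable. Set
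\[
M^z(t,x,y)=\sup_{0<|x'-x|\le1}\frac{|v^z(t,x',y)-v^z(t,x,y)|}{|x'-x|},\qquad M=\int(M^z)^2\,\rd\mu_{t,y}.
\]
The Hardy--Littlewood maximal inequality in $x$ shows that $M$ is locally integrable. Thus \eqref{leb} applies to $M1_O$ for every open $O\Subset(0,T)\times\R^{1+d}$. It suffices to prove \eqref{E1} at a state in $O$ where \eqref{leb} holds for both $q$ and $M1_O$.

\paragraph{Step 4.} Fix such a state, and let $0<s\le h$ with $h$ small. Given $Z=z$, let $X$ follow $a$ until $t+h$ and the Markov strategy afterwards. Let $X^a$ follow $a$ throughout, with the same $Y$. Below, $X$, $X^a$ and $Y$ are evaluated at time $t+h+s$, and $\E_h$ is the conditional expectation at time $t+h$.

Put $\xi=g^z(t+h+s,X,Y)$. By the Markov property, $\eta^z_h=\psi(\E_h\xi)$. By \eqref{hol} and \eqref{mom}, $\|\xi-\E_h\xi\|_8\le KLs^{3/8}$. Expanding $\psi$ to first order at $\E_h\xi$ gives
\[
\|\eta^z_h-\E_h\psi(\xi)\|_2\le KL^2h^{3/4}.
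\]

Suppose first that $|z|\le h^{-1/4}$. Outside an event of probability $O(e^{-1/(C'h)})$, we have $|X-X^a|\le1$ and $(t+h+s,X^a,Y)\in O$. In that case
\[
|\psi(\xi)-\eta^z_{h+s}|\le|X-X^a|\,(M^z1_O)(t+h+s,X^a,Y).
\]
Also $\E_h|X-X^a|^2\le Cs$. The conditional Cauchy--Schwarz inequality yields
\[
\|\eta^z_h-\E_h\eta^z_{h+s}\|_2\le C\sqrt s\,\|(M^z1_O)(t+h+s,X^a,Y)\|_2+C'KL^2h^{3/4}.
\]
This also holds for $|z|>h^{-1/4}$, since the left side is then at most $K\le K|z|^3h^{3/4}$.

Conditioning reduces variance. Taking norms in $L^2(\mu)$ and using \eqref{KL} and \eqref{key}, we get, for a.e. $s\le h$,
\[
\sqrt{\Vc(h)}\le\sqrt{(h+s)P_{h+s}q}+C\sqrt{s\,P_{h+s}(M1_O)}+C'h^{3/4}.
\]
Average over $s\in(0,\delta h)$, where $0<\delta<1$. By \eqref{leb}, the averages of $P_{h+s}q$ and $P_{h+s}(M1_O)$ tend to $q$ and $M$. Jensen's inequality then gives
\[
\limsup_{h\to0^+}\sqrt{\Vc(h)/h}\le\sqrt{(1+\delta)q}+C\sqrt{\delta M}.
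\]
Letting $\delta\to0$, we find $\limsup\Vc(h)/h\le q=\lim\bar e(h)$. Now \eqref{key} gives \eqref{E1}.\qed

\section{Proof of Proposition \ref{prop:holder}}\label{app:holder}

\paragraph{Step 1.} We couple two chains with $z=0$, started at step $k$ from $(x,y)$ and $(x',y)$, and driven by the same $Y$. Let $\hat X_j$ and $\hat X'_j$ be their values after trading in period $j$ and before the perturbation. Put $\Gamma_j=\hat X'_j-\hat X_j$ and $B_j=\{0<|\Gamma_j|\le\rho\}$.

On $B_j\cap\{N_j\ne0\}$, let $N'_j\in[-\rho,\rho)$ be congruent to $N_j-\Gamma_j$ modulo $2\rho$. Otherwise let $N'_j=N_j$. Then $N_j'$ has the correct conditional law. In the first case the new gap is $0$ or $2\rho\,\mathrm{sgn}\,\Gamma_j$. So the perturbation never reverses the order of the chains. On $B_j$ it merges them with conditional probability at least $p/2$. Once merged, they use the same actions and stay together.

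Let $\varsigma(\xi)=\xi-x$ if $\kappa=0$, and $\varsigma(\xi)=e^{\xi-x}$ if $\kappa=1$. Trading preserves the conditional mean of $\varsigma$. Let $R_j$ be the event that $\Gamma_j$ and $X'_j-X_j$ have strictly opposite signs. Then $d_j=\E|\varsigma(X'_j)-\varsigma(X_j)|$ satisfies
\begin{equation}\label{tanaka}
d_{j+1}=\E[e^{\kappa N_j}]\Big(d_j+2\,\E\big[|\varsigma(\hat X'_j)-\varsigma(\hat X_j)|;R_j\big]\Big).
\end{equation}

On $R_j$ we have $|\Gamma_j|\le C(|W_{t_{j+1}}-W_{t_j}|+\tau)$. Hence $R_j\setminus B_j$ has probability at most $C\exp(-n^{1/5}/C)$. By \eqref{mom} and the Cauchy--Schwarz inequality, these events contribute at most $C\theta_n$ in total. On $B_j$ the integrand in \eqref{tanaka} is at most $2\rho e^{\kappa(\hat X_j-x)}$. The chains merge at most once, so
\[
\sum_j\E\big[e^{\kappa(\hat X_j-x)};B_j\big]
\le\frac2p\sum_j\E\big[e^{\kappa(\hat X_j-x)};B_j,\ X_{j+1}=X'_{j+1}\big]
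\le\frac2p\,\E\max_je^{\kappa(\hat X_j-x)}\le\frac Cp .
\]
Since $\E e^{\kappa N_j}\le1+C\tau$, iterating \eqref{tanaka} gives $d_l\le C(|x-x'|+\theta_n)$.

\paragraph{Step 2.} We have
\begin{align*}
|f(X_l,Y_l)-f(X'_l,Y_l)|&\le C(e^{\lambda|X_l|}+e^{\lambda|X'_l|})\,(|X_l-X'_l|\wedge1)^{3/4},\\
|X_l-X_l'|\wedge1&\le2e^{-\kappa(X_l-x)}|\varsigma(X'_l)-\varsigma(X_l)| .
\end{align*}
Multiply by $\mathcal E^z$ and apply H\"older's inequality with exponents $4$ and $4/3$. Since $(\mathcal E^z)^4\le L^4\mathcal E^{4z}$, the bound \eqref{mom} with $4z$ in place of $z$ gives
\begin{equation}\label{xmod}
|f_k(x,y)-f_k(x',y)|\le KL\,d_l^{3/4}\le KL(|x-x'|+\theta_n)^{3/4}.
\end{equation}
Because $|f_k|\le K$, the outer inequality extends to $|x-x'|>1$ with an extra factor $e^{C|x-x'|}$.

\paragraph{Step 3.} Let $H_s\varphi(y)=\E\varphi(y+zs+W_s)$. For $i\le j\le l$, the function $f_i$ is the conditional expectation of $f_j(X_j,Y_j)$. Replacing $X_j$ by its initial value and using \eqref{xmod} and \eqref{mom}, we get
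\begin{equation}\label{cal}
\sup_y\big|f_i(x,y)-H_{t_j-t_i}f_j(x,\cdot)(y)\big|\le KL\big((t_j-t_i)^{1/2}+\theta_n\big)^{3/4}.
\end{equation}

We may assume $|y-y'|\le1$. Put $\delta=|y-y'|+\theta_n$, so that $\tau\le T\delta^2$. For $i\ge0$ let
\[
j_i=\min\{l,\ k+2^i\lceil\delta^2/\tau\rceil\},\qquad\varphi_i=H_{t_{j_i}-t_k}f_{j_i}(x,\cdot).
\]
By \eqref{cal}, $|f_k(x,\cdot)-\varphi_0|\le KL\delta^{3/4}$. The function $H_s\varphi$ has Lipschitz constant at most $s^{-1/2}\sup|\varphi|$. So, for $j_i<l$, \eqref{cal} shows that $\varphi_i-\varphi_{i+1}$ has Lipschitz constant at most $KL(2^{i/2}\delta)^{-1/4}$. When $j_i=l$, the function $\varphi_i$ has Lipschitz constant at most $K$. Summing the geometric series gives
\[
|f_k(x,y)-f_k(x,y')|\le KL\delta^{3/4}.
\]
The estimate in time follows from this bound and \eqref{cal}.\qed

\section{Proof of Proposition \ref{prop:limit}}\label{app:limit}

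\paragraph{Step 1.} Take $z=0$, and extend paths as constants before the starting time. We have
\[
\E|X_j-X_i|^4\le C\big((t_j-t_i)^2+(j-i)p\rho^4\big)\le C(t_j-t_i)^{19/10}.
\]
By Kolmogorov's criterion, the interpolated chains are tight for bounded starting points.

Let $f\in C^1_c$. By Proposition \ref{prop:holder} and \eqref{mom}, the functions
\[
(t_k,t_l,x,y)\mapsto\E[f(X_l,Y_l)\mid X_k=x,Y_k=y]
\]
are locally equicontinuous up to an error $O(\theta_n^{3/4})$. By the Arzel\`a--Ascoli argument and a diagonal extraction, they converge locally uniformly along one subsequence for a countable dense set of $f$. The limits are continuous. By tightness they are given by probability kernels $Q_{t,s}$, and the convergence extends to all bounded continuous $f$.

The convergence persists if $f$ is replaced by a uniformly bounded sequence converging to $f$ locally uniformly. By induction on the number of dates, all finite-dimensional distributions converge to those generated by the kernels $Q_{t,s}$. Thus the chains converge in law along every convergent sequence of starting points. The limits $\mathbb Q_{t,x,y}$ form a Markov family and are weakly continuous in the starting point.

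\paragraph{Step 2.} Let $I^n$ be the time integral of $(a_k,|a_k|^2)$ along the chain. These processes are uniformly Lipschitz. Along a further subsequence they converge jointly with the chain to a process $I$ with $\dot I\in\Kc$ almost everywhere.

For $f\in C^\infty_c$, Taylor's formula and $p\rho^2=o(\tau)$ give $\mathsf T^{0,a}f-f=\tau\Ac^{0,a}f+o(\tau)$ uniformly. The operator $\Ac^{0,b,c}$ is affine in $(b,c)$. Hence, in the limit,
\[
f(X_s,Y_s)-\int_t^s\Ac^{0,\dot I_u}f(X_u,Y_u)\,\rd u
\]
is a martingale. In particular $I=(\langle X,Y\rangle,\langle X\rangle)$, so $I$ is adapted to $(X,Y)$.

For $t+1/m\le T$, define
\begin{equation}\label{pim}
\pi_m(t,x,y)=m\,\E^0_{t,x,y}[I_{t+1/m}-I_t]\in\Kc .
\end{equation}
This function is Borel, being a limit of expectations of discrete covariations. Let $\pi=\lim_m\pi_m$ where the limit exists, and let $\pi$ be a fixed point of $\Kc$ elsewhere. By the Markov property,
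\[
\pi_m(s,X_s,Y_s)=\E[m(I_{s+1/m}-I_s)\mid\F_s],
\]
where $\F_s$ is generated by $(X,Y)$ up to $s$. For a.e. $s$, the derivative $\dot I_s$ exists almost surely, and it is $\F_s$-measurable because it is a left derivative. Bounded convergence gives $\pi(s,X_s,Y_s)=\dot I_s$. So $\mathbb Q_{t,x,y}$ solves the martingale problem for $\Ac^{0,\pi}$.

\paragraph{Step 3.} By \eqref{mom}, the variables $\mathcal E^zU(X_T)$ are uniformly integrable for bounded starting points. This gives convergence of the expected utilities and continuity of $g^z$. Condition (a) follows from Proposition \ref{prop:holder}, applied to a multiple of $U$.\qed

\section{Proof of Proposition \ref{prop:energy}}\label{app:energy}

Fix $(t,x,y)$, $a\in A$ and $0<h\le T-t$, and write $\mu=\mu_{t,y}$. Along the subsequence, choose $a^n\in A_n$ and indices $k\le l$ with $a^n\to a$, $t_k\to t$ and $t_l\to t+h$. Run the chain from $(t_k,x,y)$ with the constant action $a^n$. With $s_j=t_j-t_k$, we may write it as
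\[
Y_j=y+zs_j+W_{s_j},\qquad X_j=x+a^n\cdot(Y_j-y)-\tfrac\kappa2|a^n|^2s_j+\sum_{k\le i<j}N_i .
\]
Let $\E_n$ denote expectation when $z$ is drawn independently from $\mu_{t_k,y}$. Put
\[
\xi_j=g^z_j(X_j,Y_j),\qquad\bar\xi_j=\mathsf T^{z,a^n}g^z_{j+1}(X_j,Y_j).
\]
Thus $\bar\xi_j$ is the mean of $\xi_{j+1}$ given $z$ and the history up to step $j$.

\paragraph{Step 1.} The conditional law of $z$ given $(X_j,Y_j)$ is $\mu_{t_j,Y_j}$. Optimality in \eqref{back} therefore gives
\[
\E_n\phi(\xi_j)\ge\E_n\phi(\bar\xi_j)=\E_n\phi(\xi_{j+1})+\E_nD(\xi_{j+1},\bar\xi_j).
\]
Summing over $j$,
\begin{equation}\label{disc}
\sum_{k\le j<l}\E_nD(\xi_{j+1},\bar\xi_j)\le\E_n\phi(\xi_k)-\E_n\phi(\xi_l).
\end{equation}

The accumulated perturbation tends to zero in $L^2$. If $s_j\to s$, Proposition \ref{prop:limit} shows that $\xi_j\to u^z(s,W_s)$ in probability. By Appendix \ref{app:growth}, the convergence holds in every $L^m$. The same is true of $\xi_{j+1}$, and hence, by conditioning, of $\bar\xi_j$. The densities of $\mu_{t_k,y}$ with respect to $F$ converge and are dominated by a multiple of $e^{z\cdot y}$. So the right side of \eqref{disc} tends to
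\[
\mathcal R=J(t,x,y)-\int\E[\phi(u^z(h,W_h))]\,\mu(\rd z).
\]

\paragraph{Step 2.} We bound the left side of \eqref{disc} from below by duality. Let $\zeta(z,s,w)$ be a smooth $\R^d$-valued function with compact support in $\R^d\times(0,h)\times\R^d$. Put
\[
\omega_j=\zeta(z,s_j,W_{s_j})\cdot(W_{s_{j+1}}-W_{s_j}),\qquad\zeta^*=\zeta\cdot w/s-\mathrm{div}_w\zeta .
\]
Let $q_j$ be the minimum of $-\phi''$ between $\bar\xi_j$ and $\xi_{j+1}$. Then
\begin{equation}\label{young}
D(\xi_{j+1},\bar\xi_j)\ge\tfrac12q_j(\xi_{j+1}-\bar\xi_j)^2\ge(\xi_{j+1}-\bar\xi_j)\,\omega_j-\frac{\omega_j^2}{2q_j}.
\end{equation}

We have $\E[\bar\xi_j\omega_j]=0$. The variable $\xi_{j+1}$ depends on $W$ only through $W_{s_{j+1}}$. Given $W_{s_{j+1}}=w$, the last increment of $W$ is Gaussian with mean $\tau w/s_{j+1}$ and covariance $\tau(s_j/s_{j+1})I$. Taylor's formula gives
\[
\E[\omega_j\mid W_{s_{j+1}}=w]=\tau\zeta^*(z,s_{j+1},w)+O\big(\tau^{3/2}(1+|w|^3)\big).
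\]
Hence $\tau^{-1}\E[\xi_{j+1}\omega_j]\to\E[(u^z\zeta^*)(s,W_s)]$ when $s_j\to s$.

The variables $1/q_j$ are bounded in every $L^m$ by Appendix \ref{app:growth}. They differ from $1/|\phi''(u^z(s_j,W_{s_j}))|$ by a term that tends to zero in probability. Hence
\[
\tau^{-1}\E[\omega_j^2/q_j]\to\E\big[(|\zeta|^2/|\phi''(u^z)|)(s,W_s)\big].
\]
Both limits are dominated uniformly in $j$ and in $z$ on the support of $\zeta$. From \eqref{disc} and \eqref{young} we conclude that
\[
\int_0^h\!\!\int\E\Big[\Big(u^z\zeta^*-\frac{|\zeta|^2}{2|\phi''(u^z)|}\Big)(s,W_s)\Big]\mu(\rd z)\,\rd s\le\mathcal R .
\]

\paragraph{Step 3.} Let $\mathsf m=\mu(\rd z)\,\rd s\,\gamma_s(w)\rd w$. Replacing $\zeta$ by its multiples shows that the functional $\zeta\mapsto\int u^z\zeta^*\rd\mathsf m$ has norm at most $\sqrt{2\mathcal R}$ on $L^2(|\phi''(u^z)|^{-1}\mathsf m)$. By the Riesz representation theorem there is a vector field $\Xi$ with
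\[
\int u^z\zeta^*\,\rd\mathsf m=\int\Xi\cdot\zeta\,\rd\mathsf m,\qquad\frac12\int|\phi''(u^z)|\,|\Xi|^2\,\rd\mathsf m\le\mathcal R .
\]
Note that $\gamma_s\zeta^*=-\mathrm{div}_w(\gamma_s\zeta)$. Take $\zeta=\chi(z,s)\varphi(w)/\gamma_s(w)$, with $\varphi$ in a countable dense family of test fields. It follows that $\Xi$ is the weak gradient of $u^z(s,\cdot)$ for almost every $(z,s)$. The last inequality is then \eqref{energy}.\qed

\section{Proofs for Section \ref{sec:prop}}\label{app:prop}

\paragraph{Proof of Proposition \ref{prop:smooth}.}
At the given state, set
\[
\mathcal H(b,c)=\int\phi'(g^z)(\partial_t+\Ac^{z,b,c})g^z\,\rd\mu_{t,y}.
\]
Apply It\^o's formula up to the exit from the neighborhood. By \eqref{mom} and Doob's inequality, exit before time $t+h$ contributes at most a multiple of $Kh^2$. Dominated convergence gives $G(h)/h\to\mathcal H(a,|a|^2)$. By \eqref{E2} this limit is nonpositive, so $\mathcal H\le0$ on $\Kc$.

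Next, $g^z(s,X_s,Y_s)$ is a $\mathbb P^z_{t,x,y}$-martingale. Replacing $\E^0$ by $\E^z$ in \eqref{pim} changes $\pi_m$ by $o(1)$. So It\^o's formula shows that every limit point $(b,c)$ of $\pi_m$ satisfies $(\partial_t+\Ac^{z,b,c})g^z=0$ for all $z$. Such a point maximizes $\mathcal H$ on $\Kc$, with value zero.

Under the additional hypotheses, $a\mapsto\mathcal H(a,|a|^2)$ is a strictly concave isotropic quadratic. Its unique maximizer on $A$ is $a^*$. Thus $(a^*,|a^*|^2)$ is the only limit point of $\pi_m$.\qed

\paragraph{Proof of Proposition \ref{prop:pure}.}
After a rotation, $z_d=0$ for $F$-almost every $z$. Then $\mu_{t,y}$ does not depend on $y_d$. By backward induction, neither do the feedbacks \eqref{back}. Let $Y'$ and $b'$ denote the first $d-1$ coordinates of $Y$ and $b$. It follows that $\pi^*=(b,c)$ and the law of $(X,Y',Y^d-y_d)$ do not depend on $y_d$.

Put $\nu=(c-|b'|^2)^{1/2}$ and $\hat b=(b',\nu)$. Then $|\hat b|^2=c\le R^2$, so $\hat b\in A$. Under $\mathbb Q_{t,x,y}$, the martingale
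\[
\mathcal M=X-x+\tfrac\kappa2\int c\,\rd s-\int b'\cdot\rd Y'
\]
is orthogonal to $Y'$ and has quadratic variation $\int\nu^2\rd s$. Define
\[
\hat Y^d=y_d+\int\nu^{-1}1_{\{\nu>0\}}\,\rd\mathcal M+\int1_{\{\nu=0\}}\,\rd Y^d .
\]
By L\'evy's theorem, $\hat Y=(Y',\hat Y^d)$ is a Brownian motion. Moreover,
\[
\rd X=\hat b\cdot\rd\hat Y-\tfrac\kappa2|\hat b|^2\rd s.
\]
The conditional law of the future increments of $(X,\hat Y)$ depends only on the current $(s,X_s,Y'_s)$. So the laws of $(X,\hat Y)$ define a pure Markov strategy. For $z_d=0$, the function $g^z$ depends only on the law of $(X,Y')$, which has not changed. Therefore $J$ and $G$ have not changed either.\qed

\paragraph{Proof of Proposition \ref{prop:bound}.}
Drop the nonnegative term $\int_0^he$ from \eqref{energy} and use Bayes' rule. For every constant exposure,
\[
\E[J(t+h,X_{t+h},Y_{t+h})\mid X_t=x,Y_t=y]\le J(t,x,y).
\]
Since $J(T,x,y)=V(x)$, iteration proves the claim for piecewise constant adapted exposures. These approximate every progressively measurable $A$-valued exposure in measure. The bound \eqref{mom} allows passage to the limit.\qed

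\begin{thebibliography}{99}\small
\bibitem[Balter et al.(2021)]{BMS21} A.~G. Balter, A.~Mahayni and N.~Schweizer. Time-consistency of optimal investment under smooth ambiguity. \emph{European J. Oper. Res.} 293 (2021), 643--657.
\bibitem[B\"auerle and Mahayni(2024)]{BM24} N.~B\"auerle and A.~Mahayni. Optimal investment in ambiguous financial markets with learning. \emph{European J. Oper. Res.} 315 (2024), 393--410.
\bibitem[Beckner(1989)]{Be89} W.~Beckner. A generalized Poincar\'e inequality for Gaussian measures. \emph{Proc. Amer. Math. Soc.} 105 (1989), 397--400.
\bibitem[Bj\"ork et al.(2017)]{BKM17} T.~Bj\"ork, M.~Khapko and A.~Murgoci. On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.} 21 (2017), 331--360.
\bibitem[Borgonovo et al.(2026)]{BCMZ26} E.~Borgonovo, A.~Chen, M.~Marinacci and S.~Zhu. Nonconcave portfolio choice under smooth ambiguity. arXiv:2603.08552.
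\bibitem[El Karoui et al.(1987)]{ENJ87} N.~El Karoui, D.~H. Nguyen and M.~Jeanblanc-Picqu\'e. Compactification methods in the control of degenerate diffusions: existence of an optimal control. \emph{Stochastics} 20 (1987), 169--219.
\bibitem[Gennotte(1986)]{Ge86} G.~Gennotte. Optimal portfolio choice under incomplete information. \emph{J. Finance} 41 (1986), 733--746.
\bibitem[Guan, Guo and Xia(2026)]{GGX26} G.~Guan, Z.~Guo and J.~Xia. Equilibrium portfolio selection for smooth ambiguity preferences with CRRA utilities. arXiv:2612.47724.
\bibitem[Guan, Liang and Xia(2023)]{GLX23} G.~Guan, Z.~Liang and J.~Xia. Equilibrium portfolio selection for smooth ambiguity preferences. arXiv:2302.08181.
\bibitem[He and Jiang(2021)]{HJ21} X.~D. He and Z.~Jiang. On the equilibrium strategies for time-inconsistent problems in continuous time. \emph{SIAM J. Control Optim.} 59 (2021), 3860--3886.
\bibitem[Hobson(1998)]{Ho98} D.~G. Hobson. Volatility misspecification, option pricing and superreplication via coupling. \emph{Ann. Appl. Probab.} 8 (1998), 193--205.
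\bibitem[Klibanoff et al.(2005)]{KMM05} P.~Klibanoff, M.~Marinacci and S.~Mukerji. A smooth model of decision making under ambiguity. \emph{Econometrica} 73 (2005), 1849--1892.
\bibitem[Lakner(1995)]{La95} P.~Lakner. Utility maximization with partial information. \emph{Stochastic Process. Appl.} 56 (1995), 247--273.
\bibitem[Lei and Pun(2023)]{LP23} Q.~Lei and C.~S. Pun. On the well-posedness of Hamilton--Jacobi--Bellman equations of the equilibrium type. arXiv:2307.01986.
\bibitem[Lowther(2009)]{Lo09} G.~Lowther. Limits of one-dimensional diffusions. \emph{Ann. Probab.} 37 (2009), 78--106.
\bibitem[L\"u et al.(2026a)]{LMW26a} Q.~L\"u, B.~Ma and H.~Wang. Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784.
\bibitem[L\"u et al.(2026b)]{LMW26b} Q.~L\"u, B.~Ma and H.~Wang. Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations. arXiv:2612.35173.
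\bibitem[Merton(1971)]{Me71} R.~C. Merton. Optimum consumption and portfolio rules in a continuous-time model. \emph{J. Econom. Theory} 3 (1971), 373--413.
\bibitem[Strotz(1955)]{St55} R.~H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econom. Stud.} 23 (1955), 165--180.
\bibitem[Wang et al.(2026)]{WYZZ26} Z.~Wang, X.~Yu, J.~Zhang and Z.~Zhou. Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization. arXiv:2603.10321.
\bibitem[Yong(2012)]{Yo12} J.~Yong. Time-inconsistent optimal control problems and the equilibrium HJB equation. \emph{Math. Control Relat. Fields} 2 (2012), 271--329.
\end{thebibliography}
\end{document}
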